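# Fixed-size set arithmetics: pay for matrix multiplication or wrap exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval Bound Propagation (IBP) needs $O(n^2)$ operations for a layer of width $n$, but the wrapping effect inflates its bounds exponentially with depth. Doubleton and Affine Arithmetic are exact on linear layers and need one matrix product per layer. We show that this cost is necessary.

We consider any method that describes its enclosure by a fixed number of reals, updates them by a finite program in exact real arithmetic, and is sound for all weight matrices. The enclosures may have any shape, and the method may receive free advice chosen with knowledge of the whole network. Suppose that it spends on average at most $\lfloor n/3\rfloor^\omega/100$ operations per layer, where $\omega$ is the matrix multiplication exponent. Then, almost surely, it overestimates the diameter exponentially on random orthogonal layers, and the volume exponentially on Gaussian layers. These rates depend on the method and may be close to one. Over periodic linear networks with bounded outputs, the rate is unbounded. Thus, in this model, removing the wrapping effect costs $n^{\omega+o(1)}$ operations per layer. The proof also shows that real certificates cannot reduce the cost of verifying a bilinear map below one eighth of its border rank.

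## 1 Introduction

A robustness certificate for a neural network is a guaranteed enclosure of its outputs over a set of inputs. The cheapest standard way to obtain one is IBP (Gowal et al., 2018), which replaces the reachable set by a box after every layer. The points added by one replacement are carried through all later layers. In validated numerics this is known as the *wrapping effect*. Remedies include moving coordinate frames (Lohner, 1992), ellipsoids (Neumaier, 1993) and zonotopes of bounded order (Kühn, 1998).

Krukowski et al. (2024) isolated the effect on linear networks with random orthogonal layers. The true image of a box keeps its diameter there, while the IBP box grows by about $\sqrt{2n/\pi}$ per layer. Mao et al. (2024) obtained a related result for Gaussian weights. Krukowski et al. proposed Doubleton Arithmetic (DA) and Affine Arithmetic (AA), which are exact on linear layers, and named the cubic cost of DA as its limitation.

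This leaves open whether a better family of sets could avoid wrapping without the cost of matrix products. We show that no family with a description of fixed size can do so. Known barriers for certification (Salman et al., 2019; Mao, Zhang and Vechev, 2024) concern convex relaxations of the activations and disappear on linear networks. Our barrier comes from the operation count alone.

The closest earlier results are in algebraic complexity. Demmel, Diament and Malajovich (2001) related the cost of guaranteed error bounds to that of testing whether a matrix product vanishes. Bürgisser (2004), who also credits Lickteig, used a perturbed implicit function to turn a test for the graph of a polynomial into an approximate algorithm for it. Chen (2026) proved that a deterministic real computation tree deciding $AB=C$ on all inputs needs $\Omega(n^\omega)$ steps, with a border rank bound for every bilinear map.

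A set arithmetic does not decide such an identity. It proves only an inclusion, may lose a little at every step, and has to do well only on typical layers. It may also postpone work or use advice. To handle all of this we prove a statement about inequalities. If a short program can certify an upper bound on a polynomial with arbitrarily small slack along a manifold, then the third derivative of the polynomial has small border rank on the tangent space. Reading tensor rank from Taylor coefficients goes back to Strassen (1973), and the reduction of matrix multiplication to the determinant is due to Baur and Strassen (1983).

It is known that $2\le\omega\le 9/4$ (OpenAI, 2026). Chen (2026) quotes a preprint according to which $\omega=9/4$; nothing below depends on that claim. If $\omega>2$, our threshold is polynomially above the cost of IBP. If $\omega=2$, exact propagation already has the same cost exponent as IBP.

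The paper makes three contributions, all in exact real arithmetic.

- We prove that every sound set arithmetic of fixed size either spends $\Omega(n^\omega)$ operations per layer or wraps exponentially. This holds in diameter on random orthogonal layers, and in volume on layers with a density (Theorem 2.1).
- We show that below this cost no wrapping rate is guaranteed on stable periodic networks, and that doubletons attain the exponent $\omega$.
- We extend Chen's bound to verification with real certificates, which settles the real-arithmetic version of a question studied by Künnemann (2018). We also obtain a worst-case bound for methods with unrestricted memory (Corollary 3.1).

## 2 Set arithmetics and wrapping effect

Throughout, $n\ge3$, $h=\lfloor n/3\rfloor$, and the input box is $\mathbf B=[-1,1]^n$.

A *program* is a finite computation tree over $\mathbb R$. It uses real constants, the operations $+,-,\times,/,\sqrt{\ }$ and three-way sign tests. It never divides by zero or takes the root of a negative number. The *cost* of a path counts products of two non-constant values, divisions, square roots, and sign tests with a nonzero outcome. Everything else is free, which only strengthens a lower bound.

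**Definition.** A *set arithmetic* consists of an integer $M$, an arbitrary family of sets $X(s)\subset\mathbb R^n$ indexed by states $s\in\mathbb R^M$, and a program. The program reads a state $s$, a matrix $W\in\mathbb R^{n\times n}$ and a real advice vector $z$ of fixed length. It either rejects or returns a state $s'$ with
$$W X(s)\subset X(s'). \tag{1}$$
A *run* on layers $W_1,\dots,W_k$ is a sequence $s_0,\dots,s_k$ such that $\mathbf B\subset X(s_0)$ and each $s_j$ is returned on $(s_{j-1},W_j,z_j)$ for some $z_j$. The run is *cheap* if its total cost is at most $kh^\omega/100$.

Boxes, doubletons, ellipsoids, and zonotopes or Taylor models of bounded order are set arithmetics. Vectors that are not legal descriptions are assigned the empty set. The advice can supply frames, multipliers or dual solutions optimized with hindsight.

We describe programs by equations. A *product system of size $r$* in variables $(x,\sigma,y)$ consists of finitely many affine equations and $r$ equations $\ell\ell'=\ell''$, where $\ell,\ell',\ell''$ are affine forms. We write
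$$Z_\sigma=\{x:\ (x,\sigma,y)\text{ solves the system for some }y\}.$$

A path of cost $T$ gives a product system of size at most $2T$, using new variables as follows:

- A product $c=ab$ is one equation, and a quotient $c=a/b$ becomes $bc=a$.
- A root $c=\sqrt a$ becomes $c=e^2$ and $c^2=a$.
- An outcome $\pm a>0$ becomes $c=e^2$ and $\pm ac=1$. An outcome $a=0$ is affine.

Apply this to a fixed sequence of $m$ non-rejecting paths. Take $x=(W_1,\dots,W_m)$, let $\sigma=(s,s')$ be the first and last states, and put all other variables in $y$. Then $Z_\sigma$ is the set of tuples that can lead from $s$ to $s'$ along these paths. With $J(x)=W_m\cdots W_1$, condition (1) gives
$$J(x)X(s)\subset X(s')\qquad\text{for all }x\in Z_\sigma. \tag{2}$$

Let $\phi(x,\gamma)$ be a polynomial whose parameter $\gamma$ ranges over a semialgebraic set $\Gamma$. We call $x$ *$\eta$-tight* for a product system if there are $\sigma$ and $\gamma\in\Gamma$ such that
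$$x\in Z_\sigma,\qquad \phi(x,\gamma)=0,\qquad \phi(\cdot,\gamma)\le\eta\ \text{ on } Z_\sigma .$$
We call $x$ *tight* if it is $\eta$-tight for every $\eta>0$. The set of $\eta$-tight points is semialgebraic and shrinks as $\eta$ decreases.

For a cubic form $f$, let $\operatorname{pr}(f)$ be the least $r$ such that $f$ is a limit of sums of $r$ products of three real linear forms. We write $[\tau^3]$ for the coefficient of $\tau^3$. The next lemma is our main tool and is proved in the Appendix.

**Lemma 2.1.** *Consider a product system of size $r$. Let $\Gamma$ be compact, and let $(\sigma,\gamma)$ have at most $d$ coordinates. Let $\iota$ be a rational map without poles on $[0,1]^p$, and assume that $\iota(w)$ is tight for a set of $w\in[0,1]^p$ of positive measure.*

*Then there are $w\in[0,1]^p$ and $\gamma\in\Gamma$ with $\phi(\iota(w),\gamma)\ge0$, and a subspace $L\subset\mathbb R^p$ of codimension at most $d$, such that*
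$$f(u)=[\tau^3]\,\phi\big(\iota(w)+\tau D\iota(w)u,\ \gamma\big)$$
*satisfies $\operatorname{pr}(f|_L)\le r$.*

The cubic form that we will meet is
$$F_b=\sum_{i=1}^b\operatorname{tr}(A_iB_iC_i),\qquad A_i,B_i,C_i\in\mathbb R^{h\times h}.$$
The *border rank* of a trilinear form is the least $q$ such that it is a limit of sums of $q$ rank-one trilinear forms. We use the fact that $F_b$ has border rank at least $bh^\omega$. This follows from the asymptotic sum inequality of Schönhage (1981) and Alder's topological description of border rank; see Bürgisser, Clausen and Shokrollahi (1997, Chapters 15 and 20).

**Lemma 2.2.** *A trilinear form $f$ has border rank at most $4\operatorname{pr}(f)$. If $L$ has codimension at most $d$, then*
$$\operatorname{pr}(F_b|_L)\ge \tfrac14bh^\omega-2dh.$$

*Proof.* We have
$$24abc=(a+b+c)^3+(a-b-c)^3+(b-a-c)^3+(c-a-b)^3 .$$
The trilinear part of the cube of a linear form has rank at most one. Taking the trilinear part is continuous, so the first claim follows.

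By Gaussian elimination there is a linear projection $\pi$ onto $L$ that changes at most $d$ coordinates. Each coordinate occurs in $h$ monomials of $F_b$. Hence $F_b-F_b\circ\pi$ is a sum of at most $2dh$ products of three linear forms. Therefore
$$bh^\omega\le4\operatorname{pr}(F_b)\le 4\big(\operatorname{pr}(F_b|_L)+2dh\big).\qquad\square$$

The loss $2dh$ does not grow with $b$, so a fixed memory is negligible over a long block of layers. We fix
$$d=2M+n^2,\qquad b=40d+1,\qquad m=4b .$$

Split the first $3h$ coordinates of $\mathbb R^n$ into three groups of size $h$. Let $J_{ij}$ denote the corresponding blocks of a matrix $J$. Let $E_{ij}(A)$ be the $n\times n$ matrix with block $(i,j)$ equal to $A$ and zeros elsewhere. We consider three manifolds $\mathcal M$ of tuples $x$, each with its own polynomial. In the table, $J=J(x)$.

| Case | $\mathcal M$ | $\phi(x,\gamma)$ | $\Gamma$ |
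|---|---|---|---|
| (a) | $O(n)^m$ | $\operatorname{tr}(\gamma^TJ)-h$ | all $U\Pi$, with $U\in O(n)$ and $\Pi$ an orthogonal projection of rank $h$ |
| (b) | $GL(n)^m$ | $\gamma\det J-1$ | $\mathbb R$ |
| (c) | $\{x:J=I\}$ | $\operatorname{tr}J_{21}+\gamma(\operatorname{tr}J_{11}-h)$ | $[0,1]$ |

**Proposition 2.1.** *Consider a product system of size at most $bh^\omega/5$ with $\sigma\in\mathbb R^{2M}$. In each of the three cases, the tight points of $\mathcal M$ form a null set in $\mathcal M$.*

*Proof.* Cover $\mathcal M$ by countably many rational charts defined on cubes. We use Cayley transforms in (a) and affine charts in (b). In (c), the first $m-1$ layers determine the last one.

Suppose that the tight points have positive measure in one chart. In (b), the relevant parameter $\gamma=1/\det J$ is bounded on this chart, so we may replace $\Gamma$ by a compact interval. Lemma 2.1 now gives a point $x\in\mathcal M$ and a parameter $\gamma$ with $\phi(x,\gamma)\ge0$. It also gives a cubic form $f$ on the tangent space at $x$, with $\operatorname{pr}(f|_L)\le bh^\omega/5$ for some $L$ of codimension at most $d$.

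We will find a linear substitution that turns $f$ into a nonzero multiple of $F_b$. The preimage of $L$ has codimension at most $d$, so Lemma 2.2 then gives $bh^\omega/20\le2dh$. This contradicts $b>40d$.

Put $P_j=W_j\cdots W_1$ and $P_0=I$. Tangent vectors at $x$ have the form $\dot W_j=P_jH_jP_{j-1}^{-1}$. The matrices $H_j$ are skew-symmetric in (a), arbitrary in (b), and have sum zero in (c). Telescoping gives
$$J(x+\tau\dot x)=J\,K(\tau),\qquad K(\tau)=(I+\tau H_m)\cdots(I+\tau H_1).$$

In (a) and (c) we choose $(H_{4i-3},\dots,H_{4i})=(V_i,S_i,-S_i,-V_i)$ for $i\le b$. One such group contributes the factor
$$(I-\tau V)(I-\tau^2S^2)(I+\tau V)=I-\tau^2(V^2+S^2)+\tau^3(VS^2-S^2V)+O(\tau^4).$$
This factor has no linear term, so
$$[\tau^3]K=\sum_{i=1}^b(V_iS_i^2-S_i^2V_i). \tag{3}$$

*Case (a).* Write $\gamma=U\Pi$, and let $q_1,\dots,q_h$ be an orthonormal basis of the range of $\Pi$. The inequality $\phi\ge0$ reads $\sum_i\langle Uq_i,Jq_i\rangle\ge h$. It forces $Uq_i=Jq_i$, and hence $\gamma=J\Pi$. Thus $f=\operatorname{tr}(\Pi\,[\tau^3]K)$.

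In an orthonormal basis with $\Pi=E_{11}(I)$, take
$$S_i=E_{12}(A_i)-E_{21}(A_i^T)+E_{23}(B_i)-E_{32}(B_i^T),\qquad V_i=E_{13}(C_i^T)-E_{31}(C_i).$$
Then $\Pi V_i-V_i\Pi=E_{13}(C_i^T)+E_{31}(C_i)$. The matrix $S_i^2$ is symmetric and has block $(1,3)$ equal to $A_iB_i$. By (3),
$$f=\sum_i\operatorname{tr}\big((\Pi V_i-V_i\Pi)S_i^2\big)=2F_b .$$

*Case (b).* Take $H_i=E_{12}(A_i)+E_{23}(B_i)+E_{31}(C_i)$ for $i\le b$, and $H_i=0$ otherwise. Since $\operatorname{tr}H_i=\operatorname{tr}H_i^2=0$, for $i\le b$ we get
$$\det(I+\tau H_i)=1+\tau^3\operatorname{tr}(A_iB_iC_i)+O(\tau^4).$$
Hence $f=(\gamma\det J)F_b$, where $\gamma\det J\ge1$.

*Case (c).* Take $S_i=E_{32}(A_i)+E_{21}(B_i)$ and $V_i=E_{23}(C_i)$. Then $V_iS_i^2=E_{21}(C_iA_iB_i)$ and $S_i^2V_i=0$. By (3), $f=F_b$ for every $\gamma$. $\square$

To connect tightness with the size of an enclosure, we use the following quantity. For a compact set $Y$ in a Euclidean space, let $\Delta(Y)$ be the largest $h$-dimensional volume of a parallelepiped spanned by $h$ vectors of $Y$.

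**Lemma 2.3.** *Let $Y,Y'$ be compact, let $\Delta(Y)>0$, and let $UY\subset Y'$ for an orthogonal matrix $U$. There is an orthogonal projection $\Pi$ of rank $h$ such that every matrix $J$ with $JY\subset Y'$ satisfies*
$$\operatorname{tr}(\Pi U^TJ)\le h\,\Delta(Y')/\Delta(Y).$$

*Proof.* As in the construction of an Auerbach basis, let $y_1,\dots,y_h\in Y$ attain $\Delta(Y)$. Let $\nu_1,\dots,\nu_h$ be the dual basis inside their span. Then $\Pi=\sum_i y_i\nu_i^T$ is the orthogonal projection onto that span.

In the list $Uy_1,\dots,Uy_h$, replace $Uy_i$ by $Jy_i$. All the vectors lie in $Y'$. Their orthogonal projections onto the span of the original list give volume $|\langle U\nu_i,Jy_i\rangle|\,\Delta(Y)$. Projection does not increase volume, so $\langle U\nu_i,Jy_i\rangle\le\Delta(Y')/\Delta(Y)$. Summing over $i$ proves the lemma. $\square$

We can now prove the main result. Write $J_k=W_k\cdots W_1$, and let $\operatorname{vol}$ denote outer Lebesgue measure.

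**Theorem 2.1.** *Fix any set arithmetic in $\mathbb R^n$.*

*(a) Let $(W_j)$ be a stationary sequence of orthogonal matrices whose finite-dimensional distributions have densities with respect to Haar measure, for example independent Haar matrices. Almost surely there is $\lambda>1$ such that, for all large $k$, every cheap run satisfies*
$$\operatorname{diam}X(s_k)\ge\lambda^k\operatorname{diam}(J_k\mathbf B).$$

*(b) Let $(W_j)$ be a stationary sequence whose finite-dimensional distributions have Lebesgue densities, for example independent Gaussian matrices. Almost surely there is $\lambda>1$ such that, for all large $k$, every cheap run satisfies*
$$\operatorname{vol}X(s_k)\ge\lambda^k\operatorname{vol}(J_k\mathbf B).$$

*(c) For every $\lambda>1$ there is a periodic sequence $(W_j)$ with $\sup_k\|J_k\|<\infty$ such that, for all large $k$, every cheap run satisfies $\operatorname{diam}X(s_k)\ge\lambda^k$.*

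*Proof.* Call a block of $m$ consecutive steps *light* if its cost is at most $mh^\omega/40$. In any disjoint family of blocks of a cheap run, at most $0.4k/m$ are not light.

A light block follows one of finitely many path sequences. Each sequence gives a product system of size at most $bh^\omega/5$. Let $\mathcal T_\eta\subset\mathcal M$ be the set of tuples that are $\eta$-tight for at least one of these systems. Since there are finitely many systems, Proposition 2.1 shows that $\mathcal T_\eta$ decreases to a null set as $\eta\downarrow0$. This set does not depend on the run.

In (a) and (b), cut the layers into consecutive blocks of length $m$, and take $\eta\in\{1,\frac12,\frac13,\dots\}$. By Birkhoff's ergodic theorem, the frequency of blocks lying in $\mathcal T_\eta$ converges almost surely to a random variable $p_\eta$. These variables decrease as $\eta\downarrow0$, and
$$\mathbb Ep_\eta=\Pr\big[(W_1,\dots,W_m)\in\mathcal T_\eta\big]\to0 .$$
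So almost surely $p_\eta<0.1$ for some $\eta$, which we now fix. For all large $k$, every cheap run then has at least $0.4k/m$ light blocks lying outside $\mathcal T_\eta$. We show that each of them loses a fixed factor.

*Part (a).* We may assume that $X(s_k)$ is bounded. By (1), all earlier sets are then bounded too. Let $Y_j$ be the closure of $X(s_j)-X(s_j)$. The sequence $\Delta(Y_j)$ is nondecreasing and starts at $2^h$ or above.

Consider a light block with product $U$, and suppose that it multiplies $\Delta$ by at most $1+\eta/h$. By (2) and Lemma 2.3, there is $\Pi$ such that $\phi(\cdot,U\Pi)\le\eta$ on $Z_\sigma$. At the block itself, $\phi(\cdot,U\Pi)=0$. The block therefore lies in $\mathcal T_\eta$. It follows that
$$(\operatorname{diam}X(s_k))^h\ge\Delta(Y_k)\ge2^h(1+\eta/h)^{0.4k/m}.$$
The true diameter is $2\sqrt n$, so (a) follows.

*Part (b).* Almost surely all layers are invertible, and we may assume that $\operatorname{vol}X(s_k)<\infty$. The ratios $\operatorname{vol}X(s_j)/\operatorname{vol}(J_j\mathbf B)$ are then finite, nondecreasing and at least one.

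Suppose that a light block with product $U$ multiplies this ratio by at most $1+\eta$. By (2), $|\det J(x)|\le(1+\eta)|\det U|$ on $Z_\sigma$. Taking $\gamma=1/\det U$ shows that the block lies in $\mathcal T_\eta$. Hence the final ratio is at least $(1+\eta)^{0.4k/m}$.

*Part (c).* Choose $\eta>0$ and a tuple $(W_1,\dots,W_m)\in\mathcal M\setminus\mathcal T_\eta$. For $\Lambda\ge1$ put $N=E_{11}(I)+E_{12}(\Lambda I)$, and repeat the layers $W_1,\dots,W_m,N$ periodically. One period has product $N$, and $N^2=N$. The matrices $J_k$ are therefore bounded.

Identify $\mathbb R^h$ with the first group of coordinates. If $s$ is the state after $t$ periods, let $Y_t$ be the closure of $(X(s)-X(s))\cap\mathbb R^h$. Since $N$ fixes $\mathbb R^h$ pointwise, these sets increase. We may again assume that they are bounded, and $\Delta(Y_0)\ge2^h$.

Suppose that the first $m$ steps of period $t+1$ form a light block. Our tuple is not $\eta$-tight, so some $x'\in Z_\sigma$ has $\phi(x',1/\Lambda)>\eta$. With $J'=J(x')$, the matrix $NJ'$ acts on $\mathbb R^h$ as
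$$G=J'_{11}+\Lambda J'_{21},\qquad \operatorname{tr}G>h+\Lambda\eta .$$
By (1) and (2), $GY_t\subset Y_{t+1}$. Lemma 2.3, applied in $\mathbb R^h$ with $U=\Pi=I$, gives
$$\Delta(Y_{t+1})\ge(1+\Lambda\eta/h)\,\Delta(Y_t).$$

For large $k$, a cheap run has at least $\lfloor k/(m+1)\rfloor-0.4k/m\ge k/(2m)$ such periods. An unfinished last period consists of fixed invertible matrices and can reduce the diameter only by a constant factor. Since $\eta$ and $m$ do not depend on $\Lambda$, a large enough $\Lambda$ gives any prescribed rate. $\square$

The theorem holds for all runs at once. In particular, it covers the best frames and certificates that could be chosen after seeing every layer.

## 3 Doubletons, balls and certificates

We now compare the lower bound with available methods and examine its assumptions.

**Doubletons.** On linear layers, DA and AA store a set $c+C\mathbf B$ and replace $(c,C)$ by $(Wc,WC)$. This step is exact (Krukowski et al., 2024). With fast matrix multiplication it takes $O(n^{\omega+\delta})$ operations for every $\delta>0$. Together with Theorem 2.1, this shows that the least cost per layer of a set arithmetic with subexponential wrapping is $n^{\omega+o(1)}$. The statement holds in each of the settings (a) and (b).

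**Balls.** Part (a) uses soundness for every matrix, and soundness with probability one is not enough. To see this, store the radius of a ball and apply the test of Freivalds (1979). Draw a Gaussian vector $v$, keep the radius if $W^T(Wv)=v$, and otherwise multiply it by the Frobenius norm of $W$. This costs $O(n^2)$ and never enlarges the ball on an orthogonal layer. For each fixed network, it fails with probability zero. Under a promise that the layers are orthogonal, the test could be omitted altogether.

Exponential growth of the diameter is nevertheless not tied to orthogonality. Let $G_0,G_1,\dots$ be independent and uniformly distributed in a small ball around $I$, and put $W_j=G_jG_{j-1}^{-1}$. This sequence satisfies the assumptions of part (b). The true images $G_kG_0^{-1}\mathbf B$ have bounded diameter and volume bounded below. By part (b), the diameter in every cheap run almost surely grows exponentially.

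**Certificates.** Lemma 2.1 also applies to programs that read their whole input at once.

**Corollary 3.1.**

*(i) Let $\beta$ be a real bilinear map. Suppose that a program with advice accepts $(u,v,c)$ only if $c=\beta(u,v)$. Suppose also that, for a set of $(u,v)$ of positive measure, some advice makes it accept the correct value at cost at most $T$. Then $\beta$ has border rank at most $8T$. For $n\times n$ matrix multiplication, $T\ge n^\omega/8$.*

*(ii) Let $k\ge6$ and $\kappa<\infty$. Suppose that a program with advice reads $W_1,\dots,W_k$ and either rejects or returns an upper bound on $\operatorname{diam}(J_k\mathbf B)$. If for every network some advice gives at most $\kappa$ times the true value at cost at most $T$, then $T\ge\lfloor (k-2)/4\rfloor\,h^\omega/8$.*

*Proof.* (i) One accepting path serves a set of $(u,v)$ of positive measure. Add a variable $g$ that does not occur in its product system. Put
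$$x=(u,v,c,g),\qquad \phi=\langle g,\beta(u,v)-c\rangle,\qquad \iota(u,v,g)=(u,v,\beta(u,v),g).$$
The polynomial $\phi$ vanishes on all solutions, so Lemma 2.1 applies on a suitable cube with $d=0$. Its cubic form is $\langle\dot g,\beta(\dot u,\dot v)\rangle$, and the system has size at most $2T$. The first claim of Lemma 2.2 finishes the proof.

(ii) Put $b=\lfloor(k-2)/4\rfloor$. Fix the first layer to $E_{11}(I)$ and the last to $E_{22}(I)$. Leave $4b$ of the other layers variable, with product $J$, and set the rest to $I$. The network computes $E_{21}(J_{21})$, so the program can return zero whenever $J=I$.

One path, together with the affine equation stating that the output is zero, therefore serves a subset of $\{J=I\}$ of positive measure. By soundness, $\phi=\operatorname{tr}J_{21}$ vanishes on all its solutions. Apply Lemma 2.1 with $d=0$ and the substitution from case (c) of Proposition 2.1. With Lemma 2.2, this gives $2T\ge\operatorname{pr}(F_b)\ge bh^\omega/4$. $\square$

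## 4 Conclusion

Every sound set arithmetic of fixed size wraps exponentially when it spends less than a constant times $n^\omega$ real operations per layer. This remains true for any shape of enclosure, any fixed amount of memory, and parameters optimized in advance. The matrix product in Doubleton and Affine Arithmetic therefore has the optimal cost exponent in this model.

**Limitations.** Parts (a) and (b) of Theorem 2.1 give no explicit rate, and in this general model the rate can be very close to one. With $O(n^2\ell)$ sign tests, a tree can learn $\ell$ binary digits of every weight and read a norm bound from a built-in table. This gives rate $1+O(n2^{-\ell})$ on orthogonal layers. The arbitrarily large rates of part (c) require large weights. For memory that grows with depth, we prove only the worst-case bound of Corollary 3.1(ii). All results count real operations on linear layers, and we make no claim about bit complexity.

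## Appendix A. Third derivatives of tight bounds

We use the following standard facts (Bochnak, Coste and Roy, 1998; van den Dries, 1998).

- A set defined from polynomial inequalities by real quantifiers is semialgebraic.
- Every semialgebraic set is a projection of a real algebraic set.
- A semialgebraic function on an open cube is $C^2$ near almost every point.
- In a semialgebraic family of functions of one variable, each member is continuous and monotone on each of a uniformly bounded number of intervals, which cover its domain up to finitely many points.

The first step is a familiar estimate from tame geometry; compare Yomdin and Comte (2004).

**Lemma A.1.** *Let the functions $g_j:(0,1)^p\to\mathbb R$ belong to one semialgebraic family. Suppose that $|g_j|\le\delta_j$ on measurable sets $\Omega_j$, where $0<\delta_j\to0$. One can remove from $\Omega_j$ sets whose measures tend to zero so that, on the remaining sets, the first and second derivatives of $g_j$ exist and tend to zero uniformly.*

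*Proof.* On each line parallel to a coordinate axis, $g_j$ has at most $N$ monotone pieces, with $N$ independent of $j$ and of the line. By Fubini's theorem,
$$\int_{\{|g_j|\le\delta_j\}}|\partial_ig_j|\le2N\delta_j .$$
Hence $|\partial_ig_j|\le\sqrt{\delta_j}$ on $\Omega_j$ outside a set of measure at most $2N\sqrt{\delta_j}$. Define $\partial_ig_j$ to be zero where it does not exist. These functions again belong to one semialgebraic family, so we can repeat the argument for them. $\square$

**Proof of Lemma 2.1.**

*Step 1: a penalty function.* Write $\theta=(\sigma,\gamma)$. Consider the pairs $(\theta,\eta)$ for which $\gamma\in\Gamma$ and $\phi(\cdot,\gamma)\le\eta$ on $Z_\sigma$. They form a semialgebraic set. There is therefore a polynomial $Q_2(\theta,\zeta,\eta)\ge0$ that vanishes for some $\zeta$ exactly at these pairs.

Let $Q_1(x,\sigma,y)$ be the sum of the squared residuals of the product system, and put $\xi=(x,\theta,y,\zeta)$. Then
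$$Q_1=Q_2=0\quad\Longrightarrow\quad\gamma\in\Gamma\ \text{ and }\ \phi(x,\gamma)\le\eta. \tag{4}$$

For parameters $\eta,\mu,t>0$ and a vector $a$, define
$$\Phi(\xi)=-\phi(x,\gamma)+t(Q_1+Q_2)+\mu|\xi-a|^2,\qquad \Psi_w(\xi)=|x-\iota(w)|^2+\Phi(\xi).$$
Choose $\rho$ greater than both $3+\max_{[0,1]^p}|\iota|$ and $3+\max_\Gamma|\gamma|$. We minimize $\Psi_w$ over $\mathcal D=\{\xi:|x|\le\rho,\ |\gamma|\le\rho\}$.

The polynomial $\phi$ is bounded on $\mathcal D$ and $\mu>0$, so the minimizers form a nonempty compact set. Let $\xi(w)$ be the lexicographically first one. It is a semialgebraic function of $w$ and $(\eta,\mu,t,a)$ jointly.

*Step 2: choice of the parameters.* Let the set of $w$ with $\iota(w)$ tight have measure $3c>0$, and fix $\eta\in(0,1)$. For each such $w$ there is a point $\xi_0$ with $x=\iota(w)$ and $\phi=Q_1=Q_2=0$.

Choose $\mu$ so small that, for $w$ in a set $\Omega$ of measure at least $2c$, this point can be taken with $\mu(|\xi_0|+1)^2\le\eta$. Then
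$$\Psi_w(\xi(w))\le\eta\qquad\text{for }w\in\Omega,\ |a|\le1,\ t>0. \tag{5}$$

The critical points of $\Psi_w$ are the preimages of $2\mu a$ under a polynomial map that does not depend on $a$. The derivative of this map is the Hessian of $\Psi_w$. By the theorems of Sard and Fubini, we can fix $|a|\le1$ so that, for every integer $t\ge1$ and almost every $w$, all critical points are nondegenerate.

Now let $t\to\infty$ through the integers. For $w\in\Omega$, inequality (5) bounds $|\xi(w)|$ and $t(Q_1+Q_2)$ independently of $t$. Every limit point of $\xi(w)$ thus satisfies $Q_1=Q_2=0$. By (4) and (5), it has $\gamma\in\Gamma$ and $|x-\iota(w)|^2\le2\eta$.

We can therefore fix one $t$ and a set $\Omega_\eta\subset\Omega$ of measure at least $c$ on which
$$|x(w)-\iota(w)|^2\le3\eta,\qquad\operatorname{dist}(\gamma(w),\Gamma)\le\eta,\qquad\phi(x(w),\gamma(w))\ge-\eta. \tag{6}$$
The last inequality follows directly from (5). By (6), the minimizer is an interior point of $\mathcal D$. After removing a null set, the Hessian of $\Psi_w$ at $\xi(w)$ is positive definite for all $w\in\Omega_\eta$.

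*Step 3: differentiation.* Let $\eta\to0$ along a sequence, and put $e(w)=2(\iota(w)-x(w))$. Apply Lemma A.1 to the coordinates of $e$. We obtain points $w_\eta\in\Omega_\eta$ near which $\xi$ is $C^2$ and at which $e$, $De$ and $D^2e$ tend to zero. Near $w_\eta$ the minimizer remains interior, so
$$\nabla\Phi(\xi(w))=(e(w),0,0,0). \tag{7}$$

Let primes denote derivatives at $w_\eta$ in a direction $u$. Differentiating (7) once and twice gives
$$D^2\Phi\,\xi'=(e',0,0,0),\qquad D^3\Phi[\xi',\xi',\cdot\,]+D^2\Phi\,\xi''=(e'',0,0,0).$$
Pair the second identity with $\xi'$, and use the first together with the symmetry of $D^2\Phi$. This yields
$$D^3\Phi[\xi',\xi',\xi']=\langle e'',x'\rangle-\langle e',x''\rangle. \tag{8}$$
The first two derivatives of $x=\iota-e/2$ at $w_\eta$ are bounded. The right side of (8) therefore tends to zero uniformly for $|u|\le1$. No bound on $t$ or on the other coordinates of $\xi'$ is needed.

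*Step 4: freezing the states.* Let $L_\eta=\{u:\theta'=0\}$, a subspace of codimension at most $d$. For $u\in L_\eta$, the derivative of the $\zeta$-component of (7) is
$$(t\,\partial_\zeta^2Q_2+2\mu I)\,\zeta'=0 .$$
The matrix here is a principal block of the positive definite Hessian of $\Psi_{w_\eta}$. Hence $\zeta'=0$, and $Q_2$ is constant along the line $\xi+\tau\xi'$. The term $\mu|\xi-a|^2$ is quadratic. For $u\in L_\eta$ with $|u|\le1$, equation (8) therefore becomes
$$[\tau^3]\,\phi(x+\tau x',\gamma)=t\,[\tau^3]\,Q_1(\xi+\tau\xi')+o(1). \tag{9}$$

Affine equations contribute nothing to the right side. Along the line, the residual $\ell\ell'-\ell''$ of a product equation has the form $q_0+q_1\tau+q_2\tau^2$. Here $q_1$ is linear in $u$, and $q_2$ is a product of two linear forms in $u$. The squared residual contributes $2q_1q_2$. Thus the first term on the right of (9) is a sum of $r$ products of three linear forms.

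*Step 5: the limit.* Pass to a subsequence along which $w_\eta\to w$, $\gamma(w_\eta)\to\gamma$, and the orthogonal projections $\pi_\eta$ onto $L_\eta$ converge. Their limit $\pi$ projects onto a subspace $L$ of codimension at most $d$. By (6), $\gamma\in\Gamma$ and $\phi(\iota(w),\gamma)\ge0$.

Substitute $\pi_\eta u$ for $u$ in (9). Since $x(w_\eta)\to\iota(w)$ and $Dx(w_\eta)\to D\iota(w)$, the left side converges to $f(\pi u)$. So $f\circ\pi$ is a limit of sums of $r$ products of three linear forms, and $\operatorname{pr}(f|_L)\le r$. $\square$
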